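# On the Need for Inhibition in Networks of Noisy Spiking Neurons

Claude

*Autonomous unpublished manuscript*

## Abstract

Maass (1996) showed that noisy spiking neurons can compute every boolean function reliably, even if only bounds on their firing probabilities are known. His networks use inhibitory synapses. We ask when these can be left out, so that negation has to come from refractoriness alone.

Suppose that a strongly driven neuron fires at a rate between $\lambda$ and $\lambda'$, and has refractory period $\tau$. Put $r=\lambda/\lambda'$, and let $\psi(r)=4(1-r)$ for $r\le 1/2$ and $\psi(r)=1/r$ for $r\ge 1/2$.

If $e^{\lambda\tau}>\psi(r)$, then feedforward excitatory networks simulate every boolean circuit, with constant time per layer and polylogarithmic overhead in size. This requires one start spike, an EPSP with a single highest point, and that the rate bounds hold down to short time intervals.

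If $e^{\lambda\tau}\le\psi(r)$, then there is a type of neuron with the same parameters whose feedforward excitatory networks reliably compute only monotone functions, whatever their size.

Thus without an upper bound on the rate, the critical value for feedforward networks is $\lambda\tau=\ln 4$. For $\lambda'\le2\lambda$ we show that the threshold is also exact for networks with feedback.

## 1 Introduction

We work in the model of (Maass, 1996), with the inhibitory synapses removed. An *excitatory network* has finitely many neurons and at most one synapse $\langle u,v\rangle$ for each ordered pair. The synapse has a weight $w_{u,v}\ge0$ and a delay $\Delta_{u,v}\ge 0$. Writing $F_u$ for the firing times of $u$, the potential of $v$ is

$$P_v(t)=w_v+\sum_{u}\sum_{s\in F_u}w_{u,v}\,\varepsilon(t-s-\Delta_{u,v}).$$

The background term $w_v$ may have either sign. It is constant in time, so it only sets the firing threshold. We may choose the weights, delays and background terms. The following data, which we call the *type* of the neurons, are given.

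1) The *EPSP* $\varepsilon\ge0$ is continuous, and vanishes for nonpositive and for large arguments. For some $R>0$ it is non-decreasing on $[0,R]$, with $\varepsilon(R/6)>0$.

2) The *threshold* $\Theta\ge0$ is a function of the time since the last spike, and has a finite value $\Theta(0)$ before the first spike. It is infinite on $(0,\tau]$. Two spikes of a neuron are always more than $\tau$ apart.

3) Two functions $L$ and $U$, non-decreasing in both arguments, bound the noise. Condition on the spikes of a neuron before an interval of length $\ell$. The probability that it fires in the interval is at least $L(\Delta,\ell)$ if $P-\Theta\ge\Delta$ holds there up to the next spike. It is at most $U(\Delta,\ell)$ if $P-\Theta\le\Delta$ holds there up to the next spike. Moreover $U(\Delta,\ell)\to0$ as $\Delta\to-\infty$.

Each neuron has its own random firing mechanism, which sees only its own potential up to the present. Different neurons use independent randomness. The mechanisms are *admissible* if they obey 2) and 3) for all potentials that the network can produce. Nothing else is known about them.

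An input bit $x_i$ is presented by a pool $A_i$ in weak coding. For $x_i=1$, at least $p_1|A_i|$ of its neurons fire in $[0,R/3]$. For $x_i=0$, the pool emits at most $p_0|A_i|$ spikes altogether. Here $0\le p_0<p_1\varepsilon(R/6)/\max\varepsilon$. A further *start neuron* fires exactly once, at time 0.

The output is 1 if at least a prescribed number of neurons of an output pool fire in a prescribed bounded interval. The network *computes $F$ with error $\delta$* if its output is $F(x)$ with probability at least $1-\delta$, for every $x$, every presentation of $x$, and all admissible mechanisms.

Let $0<\lambda\le\lambda'\le\infty$ with $\lambda$ finite. We say that a type has *rates $(\lambda,\lambda')$ with resolution $h>0$* if, for all $\ell>0$ and all $\Delta$,

$$\lim_{\Delta'\to\infty}L(\Delta',\ell)\ge1-e^{-\lambda\ell},\qquad U(\Delta,\ell)\le1-e^{-\lambda'(\ell+h)}.$$

For $\lambda'=\infty$ the second condition is void. Throughout, $r=\lambda/\lambda'$ and

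$$\psi(r)=\begin{cases}4(1-r)&\text{if } r\le1/2,\\ 1/r&\text{if } r\ge1/2.\end{cases}$$

A network is *feedforward* if no directed cycle can be reached from the pools $A_i$. This still allows an autonomous pacemaker.

That refractoriness can provide negation in *noise-free* devices is an old idea. It underlies the neuristor logic of (Crane, 1962); see (Louis et al., 2026) for a recent use. With noise, only those neurons become refractory that happened to fire, and the others may make up for them.

The constructions for noisy neurons in (Maass, 1996) and (Lynch, Musco, Parter, 2017) use inhibitory neurons. Reischuk (1998) showed for threshold circuits that it matters whether error probabilities are known or only bounded. We know of no earlier result that determines when noisy refractory neurons can do without inhibition.

We take pools and weak coding from (Maass, 1996). The density argument in section 2 is the classical one for translates of a function (Wiener, 1932). Comparing point processes by thinning, as in section 3, is also a standard method (Rolski, Szekli, 1991).

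## 2 Simulation of Boolean Circuits without Inhibition

**Theorem 1:** *Assume $e^{\lambda\tau}>\psi(r)$. Then there is an $h>0$, depending only on $\lambda,\lambda',\tau$, with the following property. Take any type with rates $(\lambda,\lambda')$ and resolution $h$ whose EPSP attains its maximum at only one point. Then every boolean circuit of fan-in 2, size $S$ and depth $d$ is computed with error $\delta$, for any $0<\delta<1/2$, by an acyclic excitatory network of this type. The network has $O(S\log^4(S/\delta))$ non-input neurons and takes time $O(d)$. The constants depend on the type and on $p_0,p_1$.*

**Proof:** To negate a bit we use *test neurons* that can fire only in a window shorter than $\tau$. They are always driven in the second part of the window. They are also driven in the first part if the bit is 1. An early spike then prevents a late one.

*Conventions.* Normalize $\max\varepsilon=\varepsilon(\xi)=1$, and put $D=\sup\{t:\varepsilon(t)>0\}$. We specify all potentials up to a common factor $\Gamma$, which is chosen last, and $o(1)$ refers to $\Gamma\to\infty$. A neuron is *on* in an interval if its specified potential there is at least a positive constant. It is *off* if that potential is at most a negative constant.

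Each neuron will have to be off in at most two intervals. By 3), the probability that any neuron fires in such an interval during the computation is $o(1)$. A neuron that has not yet fired, and is on for a time $\ell$, fires with probability at least $1-e^{-\lambda\ell}-o(1)$.

The network is acyclic. Hence the neurons of a pool are independent, given the spikes of all earlier pools. Pools have size at least $N$, and "with high probability" means with probability $1-e^{-\Omega(N)}-o(1)$. All such statements below follow from Hoeffding's inequality.

*Constants.* There are $a,b>0$ with $a+b<\tau$ and

$$e^{-\lambda a}+(1-r)e^{-\lambda b}<1 .$$

For $r\ge1/2$ take $a$ close to $\tau$, and use $e^{-\lambda\tau}<r$. For $r<1/2$ take $\lambda a=\ln2$, and $\lambda b$ slightly larger than $\ln(2(1-r))$.

For $c,\kappa>0$ put

$$G=\frac1{1-e^{-\lambda'(c+3\kappa)}}\ge1,\qquad r'=G\,(1-e^{-\lambda c})\le1 .$$

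As $c\to0$ and $\kappa/c\to0$ we have $r'\to r$. So we can fix $c$, $\kappa$ and a number $m$ with $a+b+c+4\kappa<\tau$ and

$$e^{-\lambda a}<m<1-(1-r')e^{-\lambda b}.\tag{1}$$

We set $h=\kappa$.

Choose $\xi_1>D-\kappa$ with $\varepsilon(\xi_1)>0$. Choose $0<\eta<\min(\tau,R/2)$ so that $\varepsilon\ge3/4$ within distance $\eta$ of $\xi$, and $\varepsilon\ge\varepsilon(\xi_1)/2$ within distance $\eta$ of $\xi_1$. Put $q=(1-e^{-\lambda\eta/3})/2$.

In Steps 1 and 2 we give each neuron a *waveform*. This is a prescribed continuous summand of its potential, equal to a negative constant outside a bounded interval. The rest of the potential is called $X(t)$. It will always lie in $[0,B]$ for a large constant $B$. Step 3 produces the waveforms from EPSP's.

*Step 1: Monotone gates.* A *sampler* is a neuron with a time slot of length $\eta$ and two levels $0\le\theta_0<\theta_1\le B$. Its waveform is $-(\theta_0+\theta_1)/2$ in the middle third of the slot, $-B-1$ outside the slot, and linear in between.

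A sampler is off outside its slot, so it fires at most once. If $X\le\theta_0$ throughout the slot, it is silent. If $X\ge\theta_1$ throughout the slot, it fires with probability at least $2q-o(1)$.

A *signal* is a pool of $N$ samplers with the same slot, levels and input. Its value is 1 if at least $qN$ of them fire, 0 if none fires, and undefined otherwise. With high probability it has value 0 if $X\le\theta_0$ in the slot, and value 1 if $X\ge\theta_1$.

An input pool $A_i$ is turned into a signal by weights $1/|A_i|$ and levels $p_0$ and $p_1\varepsilon(R/6)$. The slot lies in $[R/2,R]$, shifted by the common delay.

Suppose that a spike lies in $[s_0,s_0+\eta]$, and let $[t,t+\eta]$ be a sufficiently late interval. A delay of $t-s_0-\xi$ keeps the argument of its EPSP within $\eta$ of $\xi$ throughout that interval. We call this *reading* the spike. Reading a signal with weights $1/N$ contributes at most 1 at all times. It contributes nothing if the value is 0, and at least $3q/4$ in the reading interval if the value is 1.

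An OR-gate is a signal that reads its inputs in this way and has levels $0$ and $3q/4$. With one input it produces a delayed copy.

For an AND-gate we take $N^2$ samplers, one for each pair of neurons from the two input signals. Each reads its pair with weights 1, and has levels $1$ and $3/2$. If one input is 0, all of them are silent. If both inputs are 1, then at least $q^2N^2$ of them have $X\ge3/2$, and with high probability at least $q^3N^2$ fire. The output signal reads them with weights $1/N^2$ and has levels $0$ and $3q^3/4$.

An OR-gate with one input 1, and an AND-gate with one input 0, are correct even if the other input is undefined. By induction, a monotone formula outputs 1 if it is true with all undefined inputs set to 0. It outputs 0 if it is false with all undefined inputs set to 1.

*Step 2: Negation.* Let $x\in\{0,1\}$ be the value of a signal. We measure time from a sufficiently late origin, and put

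$$t_1=a+\kappa,\qquad t_2=t_1+\kappa+b,\qquad t_3=t_2+c .$$

The waveform of a test neuron is

- $-B-1$ outside $[-\kappa,t_3+\kappa]$,
- $-1$ on $[0,t_1]$,
- $+1$ on $[t_1+\kappa,t_3]$,

and linear in between. The window has length $a+b+c+4\kappa<\tau$, so the neuron fires at most once.

The test neuron reads $\lceil a/\eta\rceil$ copies of the signal with weights $3/(qN)$, in reading intervals that cover $[0,a]$. Thus $X$ vanishes identically if $x=0$, and $X\ge2$ on $[0,a]$ if $x=1$.

For $t'\in\{t_1,t_2\}$ we build a *detector*. This is a signal that has value 1 if the test neuron fires at a time $s\ge t'$. It has value 0 if the test neuron fires at a time $s\le t'-\kappa$, or not at all.

To build it, cover $[t',t_3+\kappa]$ by intervals $[s_0,s_0+\eta]$ with $s_0\ge t'$. For each interval take a signal with a slot $[t,t+\eta]$ and levels $0$ and $\varepsilon(\xi_1)/2$. It receives the spike with weight 1 and delay $t-s_0-\xi_1$. If $s\in[s_0,s_0+\eta]$, the upper level is reached throughout the slot. If $s\le t'-\kappa$, the argument of the EPSP is at least $\xi_1+\kappa>D$ throughout the slot, so the input is 0. The detector is the OR of these signals.

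Let $Y$ and $Z$ be the detectors for $t_1$ and $t_2$. We call $Y+(G-1)Z$ the *score* of the test neuron. However the undefined values are filled in, the score lies between

$$\sigma^-=\mathbf 1_{s\ge t_1}+(G-1)\mathbf 1_{s\ge t_2}\qquad\text{and}\qquad \sigma^+=\mathbf 1_{s>a}+(G-1)\mathbf 1_{s>t_2-\kappa},$$

where both are 0 if there is no spike.

Let $x=0$. The neuron is off until $t_1$ and on in $[t_1+\kappa,t_3]$. The probability $\pi$ that it has not fired before $t_2$ is therefore at most $e^{-\lambda b}+o(1)$. In that case it fires in $[t_2,t_3]$ with probability at least $1-e^{-\lambda c}-o(1)$. Hence

$$\mathbf E\,\sigma^-\ge(1-\pi)+\pi r'-o(1)\ge1-(1-r')e^{-\lambda b}-o(1).$$

Let $x=1$. The neuron is on in $[0,a]$, so it fires by time $a$ except with probability at most $e^{-\lambda a}+o(1)$. Such a spike gives $\sigma^+=0$, and a spike in $(a,t_2-\kappa]$ gives $\sigma^+=1$. If there is no spike by time $t_2-\kappa$, then a spike in the rest of the window has probability at most $1-e^{-\lambda'(c+2\kappa+h)}=1/G$, and it gives $\sigma^+=G$. Hence

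$$\mathbf E\,\sigma^+\le e^{-\lambda a}+o(1).$$

A *unit* consists of $k$ test neurons, their detectors, and a formula that checks whether the average score is at least $m$. Since $G\ge1$, the formula can be taken to be monotone. By (1) we can choose a constant $k$ so that the average of $\sigma^-$ (for $x=0$) or of $\sigma^+$ (for $x=1$) is on the wrong side of $m$ with probability at most $q/8$.

We use $N$ units. With high probability at most $qN/4$ of them fail to output $1-x$. A final signal reads all their outputs with weights $1/N^2$. It receives at least $3q/8$ if $x=0$, and at most $q/4$ if $x=1$. With these two numbers as levels, its value is $1-x$.

Every gate thus takes constant time and $O(N^3)$ neurons. Up to shifts in time, only constantly many waveforms occur. Let $\gamma>0$ be smaller than all margins by which neurons were on or off.

*Step 3: Producing the waveforms.* Let $\varphi$ be a waveform, and let $I$ be the slot or window of its neuron. We claim that there are weights $w_1,\dots,w_J\ge0$, shifts $e_j$ and a constant $w<0$ such that

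$$w+\sum_{j=1}^J w_j\,\varepsilon(t-e_j)\quad\begin{cases}\le\varphi(t)+\gamma/2&\text{for all }t,\\ \ge\varphi(t)-\gamma/2&\text{for }t\in I.\end{cases}\tag{2}$$

The convolutions $f*\varepsilon$, with $f$ continuous and of compact support, are dense in $C_0(\mathbf R)$. Otherwise some finite signed measure $\nu\ne0$ would annihilate all translates of $\varepsilon$. Its Fourier transform would satisfy $\hat\nu(z)\hat\varepsilon(-z)=0$ for all real $z$. But $\hat\varepsilon$ is entire with $\hat\varepsilon(0)>0$, so its zeros are isolated. By continuity $\hat\nu=0$, a contradiction.

Let $\varphi_\infty<0$ be the value of $\varphi$ outside $I$, and choose $f$ with $|\varphi_\infty+f*\varepsilon-\varphi|\le\gamma/4$. Take a continuous $\chi$ of compact support, with $0\le\chi\le1$, that equals 1 on the support of $f$ and on $I-[0,D]$. Then $f+\|f\|_\infty\chi\ge0$, and

$$\varphi_\infty-\|f\|_\infty\!\int\!\varepsilon\;+\;(f+\|f\|_\infty\chi)*\varepsilon\;\le\;\varphi_\infty+f*\varepsilon,$$

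with equality on $I$. Riemann sums approximate the convolution on the left uniformly, and they have nonnegative coefficients. This proves (2). One constant $J$ serves for all waveforms.

So $J$ neurons that each fire once, at nearly known times, can supply all waveforms. Choose $0<\eta_0<\eta/2$ so small that moving each $e_j$ by at most $\eta_0$ changes the sums in (2) by at most $\gamma/2$. With $\zeta=q/8$, require also that $\varepsilon\ge1-\zeta/J$ within distance $2\eta_0$ of $\xi$.

A *clock neuron* receives only the start spike, and has potential $\varepsilon(t)-\theta$. Since the maximum of $\varepsilon$ is unique, we can take $\theta<1$ so close to 1 that the neuron is off outside $[\xi-\eta_0,\xi+\eta_0]$. It is on near $\xi$. Hence it fires at most once, and does so with probability at least a positive constant.

We build $O(N)$ copies of the network from Steps 1 and 2, each with its own $J$ clock neurons. A constant initial waiting time makes all delays nonnegative. Call a copy *complete* if all its clock neurons fire. With high probability some copy is complete, and Steps 1 and 2 apply to every complete copy.

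In an incomplete copy the waveforms are only lowered, so its neurons still fire at most once. Its result may be wrong, however, and must be suppressed. For this purpose each copy has $N$ output neurons with potential

$$\sum_{j}\varepsilon(t-s_j-e)+\tfrac12X(t)-J-\zeta .$$

Here the $s_j$ are the spikes of its clock neurons, and $X\le1$ is the reading of its final signal. The delay $e$ puts the time $2\xi+e$ at the centre of the reading interval.

If the copy is incomplete, or its final signal is 0, this potential never exceeds $-\zeta$. If the copy is complete and the signal is 1, the potential is at least $-\zeta+3\zeta-\zeta=\zeta$ on an interval of length $2\eta_0$. So with high probability some output neuron fires if and only if the circuit outputs 1.

There are $O(SN^2)$ pools. A union bound gives error at most $\delta$ for a suitable $N=O(\log(S/\delta))$ and large $\Gamma$. The number of neurons is $O(SN^4)$. ∎

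The case $\lambda'=\infty$ needs no assumption on $U$ beyond 3).

**Corollary 2:** *Suppose that $\lim_{\Delta\to\infty}L(\Delta,\ell)\ge1-e^{-\lambda\ell}$ for all $\ell>0$, that $\lambda\tau>\ln4$, and that the EPSP attains its maximum at only one point. Then every boolean function is computed with arbitrarily small error by an excitatory network.*

## 3 Neurons That Cannot Do without Inhibition

The preceding construction uses one particular test for refractoriness. We now show that no feedforward network can do better, and that for $r\ge1/2$ no network at all can.

Given $\lambda,\lambda',\tau,h$ and *any* EPSP, let $\mathcal T$ be the type with $\Theta=1$ outside $(0,\tau]$ and

$$L(\Delta,\ell)=1-\exp\!\big(-\lambda(1-1/\Delta)\max(\ell-1/\Delta,0)\big)\quad\text{for }\Delta>1,$$

$$U(\Delta,\ell)=1-e^{-\lambda'(\ell+h)}\quad\text{for }\Delta>0 .$$

Both functions are 0 for all other $\Delta$. They satisfy the assumptions on the noise in (Maass, 1996), and $\mathcal T$ has rates $(\lambda,\lambda')$ with resolution $h$.

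**Theorem 3:** *Suppose that an excitatory network of type $\mathcal T$ computes $F$ with error less than $1/2$. Then $F$ is monotone in each of the following cases:*

*(a) the network is feedforward and $e^{\lambda\tau}\le\psi(r)$;*

*(b) the network is arbitrary and $e^{\lambda\tau}\le\min(2,1/r)$.*

**Proof:** Let $x\le x'$. Present a 1 by one spike of every neuron in the pool at time 0, and a 0 by silence. The input spikes for $x$ are then among those for $x'$.

We construct admissible mechanisms for each of the two inputs, such that a *subset* of the spikes of the run on $x'$ has the distribution of the run on $x$. Output 1 is then at least as likely on $x'$ as on $x$. Hence $F(x)=1$ implies $F(x')=1$.

*Cells.* Let $\bar\Delta\ge2$ bound all potentials that the network can produce. Put $\lambda_0=\lambda(1-1/\bar\Delta)$, and fix $\lambda_1\in(\lambda_0,\lambda)$. Divide time into *cells* $[kg,(k+1)g)$, and put

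$$p=1-e^{-\lambda_0g},\qquad p'=1-e^{-\lambda'g},\qquad K=\lceil\tau/g\rceil .$$

We take $g$ small. In particular $4g\le1/\bar\Delta$, $2g\le h$ and $K\lambda_0g\le\lambda_1\tau$.

Each non-input neuron $v$ has an *early instant* $kg+\alpha_v$ and a *late instant* $kg+\alpha'_v$ in cell $k$, where $0<\alpha_v<\alpha_v'<g$. We choose these offsets generically. Then they are all distinct, and for each $v$ the numbers $\alpha_u+\Delta_{u,v}$ and $\alpha'_u+\Delta_{u,v}$, over its non-input predecessors $u$, are distinct modulo $g$.

A neuron is *driven* if its potential exceeds 1. It is *free* in a cell if it has not fired in the preceding $K$ cells, and *blocked* otherwise.

*The mechanisms.* On input $x$ we use the *slow mechanism*. A free neuron that is driven at its early instant fires there with probability $p$. It fires at no other time.

On input $x'$ we distinguish three kinds of cell for $v$.

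- The cell is *active* if the input $x$ and the early spikes of the network would by themselves drive $v$ at its early instant. A free neuron then fires at that instant with probability $p(1+y)$. The number $y\ge0$ is specified below.
- The cell is *forced* if it is not active and $v$ is driven at its late instant. A free neuron then fires at that instant with probability $p$.
- In any other cell $v$ does not fire.

We will choose $y$ so that the early spikes are distributed as the run on $x$.

*The mechanisms see only their own potential.* We must check that $v$ can tell whether a cell is active. Subtract from its potential the background term and the fixed contribution of the input spikes. What remains has the form $\sum_i w_i\varepsilon(t-a_i)$ with $w_i>0$. The arrival times $a_i$ are distinct members of a known discrete set. Each of them identifies the sender, and tells whether the spike was early or late.

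Let $t_0=\inf\{t:\varepsilon(t)>0\}$. Only arrivals with $a_i+t_0<t$ contribute up to time $t$. Suppose that two sets of such arrivals differ, and let $a$ be the first arrival in which they do. Then the two potentials differ at some time just after $a+t_0$, before any other difference takes effect.

So the potential up to time $t$ determines the relevant arrivals, and hence whether the cell is active. On a potential that is not of this form, the neuron regards the cell as not active. Since all synapses are excitatory, the neuron is always driven at the early instant of an active cell.

*Admissibility.* In both cases we will prove that

$$1+y\le C\quad\text{for a finite constant }C<1/r\text{ that does not depend on }g.\tag{3}$$

Since $p'/p\to\lambda'/\lambda_0\ge1/r$ as $g\to0$, this gives $p(1+y)\le p'$ for small $g$.

Under both mechanisms, spikes are more than $Kg\ge\tau$ apart and occur only when the neuron is driven. An interval of length $\ell$ meets at most $\ell/g+2$ cells, each with conditional firing probability at most $p'$. This gives the bound $U$.

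A neuron is free at most $2g$ after the end of its refractory period. So an interval of length $\ell$ with $P-\Theta\ge\Delta>1$ contains at least $\ell/g-4$ whole cells in which, until it fires, the neuron is free and driven. It therefore fires with probability at least $1-e^{-\lambda_0(\ell-4g)}$. As $\Delta\le\bar\Delta$, this gives the bound $L$.

*Case (a).* Neurons that cannot be reached from the input pools use the slow mechanism in both runs. We treat the others in topological order. Given the spikes of the preceding neurons, the kinds of all cells of $v$ are fixed.

For this sequence of kinds, let $\beta$ be the conditional probability that $v$ fired late in one of the last $K$ cells, given its early spikes so far. It is defined recursively and depends only on the past. We put

$$1+y=\frac1{1-\beta}.$$

Consider an active cell with no early spike in the preceding $K$ cells. Given its early spikes so far, $v$ is free with probability $1-\beta$. So it fires early with probability exactly $p$. In all other cells it cannot fire early.

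Thus the early spikes of $v$ follow the slow mechanism, driven by the early spikes of its predecessors and independently of their late spikes. By induction, the early spikes of the network are distributed as the run on $x$.

It remains to prove (3), by induction on the cell $k$. We need only consider cells with no early spike in cells $k-K,\dots,k-1$. For $k-K\le j\le k$, let $z_j$ be the probability of a late spike in cells $k-K,\dots,j-1$, given the early spikes before cell $j$. Then $z_{k-K}=0$ and $z_k=\beta$. Such a late spike blocks $v$ in cell $j$.

If cell $j$ is not active, the conditioning does not change, and

$$1-z_{j+1}\ge(1-p)(1-z_j).$$

If cell $j$ is active, we condition on the absence of an early spike. This event has probability at least $1-p$, so

$$z_{j+1}\le z_j/(1-p).$$

Now put

$$\Phi(z)=\int_0^z\frac{du}{\max(u,1-u)}=\begin{cases}-\ln(1-z)&\text{if }z\le1/2,\\ \ln(4z)&\text{if }z\ge1/2.\end{cases}$$

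The integrand is at most $1/(1-u)$ and at most $1/u$. So each of the two kinds of step increases $\Phi(z_j)$ by at most $-\ln(1-p)=\lambda_0g$. Therefore

$$\Phi(\beta)\le K\lambda_0g\le\lambda_1\tau<\ln\psi(r)=\Phi(1-r).$$

Hence $\beta\le\Phi^{-1}(\lambda_1\tau)<1-r$, which is (3).

*Case (b).* With feedback, the forced cells of $v$ may depend on its own late spikes, and the preceding conditioning fails. Instead, each neuron keeps a list of numbers $y_j$, indexed by recent cells, and $y$ is their sum. The list is initially empty and is updated as follows.

- At the start of cell $k$, entries with $j<k-K$ are deleted.
- After any spike of the neuron, the list is emptied.
- If a free neuron does not fire in a forced cell $k$, it adds the entry $y_k=p$ and then divides all entries by $1-p$.
- If a free neuron does not fire in an active cell, it divides all entries by $1-p(1+y)$.

In the last two cases the new sum $y^{\rm new}$ satisfies, respectively,

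$$1+y^{\rm new}=\frac{1+y}{1-p}\qquad\text{and}\qquad1+y^{\rm new}=\frac{(1+y)(1-p)}{1-p(1+y)}.\tag{4}$$

We prove (3) at the start of each cell by induction, with $C=e^{\lambda_1\tau}<\min(2,1/r)$. Take $g$ so small that $C\le2-2p$. Fix a cell $k$, and follow the sum $z$ of the entries with index at least $k-K$ through cells $k-K,\dots,k-1$. It starts at 0.

A forced cell raises $z$ to at most $(z+p)/(1-p)$. An active cell raises it to at most $z/(1-2p)$. This is also at most $(z+p)/(1-p)$, because $z\le y\le1-2p$. So each cell multiplies $1+z$ by at most $1/(1-p)$. In cell $k$ we obtain $1+y\le(1-p)^{-K}\le C$.

To find the distribution of the early spikes, take finitely many cells that cover the computation. Fix a record $\omega$ of the spikes in these cells that has positive probability in the run on $x$. The record determines the active cells of every neuron, and it has spikes only in active cells.

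Let $W_v(k)$ be the probability that the slow mechanism, free in cell $k$ and given these active cells, reproduces the record of $v$ from cell $k$ on. Beyond the last cell put $W_v(k)=1$. For $i\ge k$, let $W_v(k,i)=W_v(i)$ if the record of $v$ has no spike in cells $k,\dots,i-1$, and $W_v(k,i)=0$ otherwise. The run on $x$ produces $\omega$ with probability $\prod_vW_v(0)$.

Now follow the run on $x'$ in time order. An active cell is processed at its early instant, and any other cell at its late instant. If $k$ is the next cell of $v$, put

$$M_v=\begin{cases}0&\text{if the early spikes of $v$ have deviated from }\omega,\\ W_v(k,i)&\text{else, if $v$ is blocked and becomes free in cell }i,\\ (1+y)W_v(k)-\sum_jy_jW_v(k,j+K+1)&\text{else.}\end{cases}$$

An entry with $j+K+1=k$ cancels in the last expression, so deleting it does not change $M_v$.

We claim that $\prod_vM_v$ is a martingale. After a deviation it remains 0. Before any deviation the active cells are those of $\omega$. Only one factor is updated at a time, since all instants are distinct.

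If $v$ is blocked, or its cell is neither active nor forced, then $M_v$ keeps its value. For a free neuron three cases remain. In each, $M_v^{\rm new}$ denotes the value after not firing.

- *The cell is forced.* The record has no spike in it. By the first identity in (4),
$$M_v=p\,W_v(k+1,k+K+1)+(1-p)M_v^{\rm new}.$$
- *The cell is active and the record has a spike in it.* All subtracted terms vanish, so
$$M_v=p(1+y)\,W_v(k+1,k+K+1).$$
- *The cell is active and the record has no spike in it.* Here $W_v(k)=(1-p)W_v(k+1)$. By the second identity in (4),
$$M_v=\big(1-p(1+y)\big)M_v^{\rm new}.$$

In each case the right side is the expected next value of $M_v$. This proves the claim.

The martingale starts at $\prod_vW_v(0)$. It ends at 1 if the early spikes agree with $\omega$, and at 0 otherwise. So $\omega$ has the same probability in both runs. These probabilities sum to 1 over all the records considered, and hence the two distributions agree. ∎

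**Corollary 4:** *Fix $\lambda,\lambda',\tau$ and an EPSP that attains its maximum at only one point, and let $h$ be sufficiently small. Then feedforward excitatory networks of type $\mathcal T$ compute, with error $1/3$, all boolean functions if $e^{\lambda\tau}>\psi(r)$, and only monotone functions otherwise. For $\lambda'\le2\lambda$ the same holds for arbitrary excitatory networks.*

The noise in Theorem 3 is tailored to the network. Further below the threshold a single mechanism works for all neurons and all networks. In that range even some monotone functions become expensive.

**Theorem 5:** *Suppose that $\mu e^{-\mu\tau}\ge\lambda$ for some finite $\mu\le\lambda'$. (For $\lambda'=\infty$ this means $\lambda\tau\le1/e$.) If an excitatory network of type $\mathcal T$ with $n$ neurons, inputs included, computes $F$ in time $T$ with error $1/3$, then $F$ has a monotone boolean circuit of size polynomial in $n$ and $T$.*

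**Proof:** Each neuron draws a hidden sequence of *candidate* times from a Poisson process of rate $\mu$, with dead time $\tau$ after each candidate. It fires at those candidates at which it is driven.

Given the hidden past up to time $t-\tau$, the probability of no candidate in $[t-\tau,t)$ is at least $e^{-\mu\tau}$. This event implies that there is no spike in that interval, so conditioning on the absence of a spike only makes it more likely. Hence a driven neuron outside its refractory period has, given its earlier spikes, a firing rate between $\mu e^{-\mu\tau}$ and $\mu$. The mechanism is therefore admissible.

Present the inputs as in the proof of Theorem 3, and fix all candidates. There are at most $n(T/\tau+1)$ of them. Whether a candidate becomes a spike is a threshold function, with nonnegative weights, of the input bits and of the outcomes of earlier candidates.

We thus obtain a random monotone threshold circuit that is correct on each input with probability at least $2/3$. By Hoeffding's inequality, the majority of $O(n)$ suitably chosen samples is correct on all inputs. Finally, every threshold function with nonnegative weights has a monotone boolean circuit of size polynomial in its number of inputs (Beimel, Weinreb, 2006). ∎

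Tardos (1988) gave monotone functions of $m$ variables that have circuits of polynomial size but need monotone circuits of size $2^{m^{\Omega(1)}}$. Under the assumptions of Theorem 1, excitatory networks compute them with polynomial size and time. Under those of Theorem 5, they need size or time $2^{m^{\Omega(1)}}$.

## 4 Conclusion

We close with some consequences and limits of these results.

a) The condition $\lambda\tau>\ln4$ says that a strongly driven neuron responds within half a refractory period with probability greater than one half. Neither this threshold nor the curve $\psi$ depends on the duration of the EPSP, which may be much longer than $\tau$.

b) A small uncertainty about the firing rate can already make inhibition indispensable. For $\tau=2$ msec and $\lambda=100$ Hz, Theorem 3(b) applies as soon as $\lambda'\ge123$ Hz. The type $\mathcal T$ has no relative refractory period, however, and our converse does not cover negation by such slower effects.

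c) In (Maass, 1996) inhibition serves both to negate and to confine firing to short windows. Step 3 of Theorem 1 shows that the second role can be taken over by carefully timed excitation against a high threshold. That step does not use the condition on $\lambda\tau$. It does use delays as long as the computation and possibly very large constants, so it is not a proposal for a biological circuit.

d) We have not determined the threshold for networks with feedback when $r<1/2$. The range $2<e^{\lambda\tau}\le4(1-r)$ remains open. In particular, without an upper bound on the rate, the critical value of $\lambda\tau$ for such networks lies between $\ln2$ and $\ln4$.
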